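# Monitoring Attention from Key Summaries: Memory Lower Bounds and Aitchison Geometry

Claude

*Autonomous unpublished manuscript*

## Abstract

Aitchison distance has been proposed as an alternative to entropy for monitoring softmax attention. In head dimension $d$, the distance to uniform can be evaluated for any query from the $d(d+1)/2$ entries of the key covariance. We ask whether a more informative measure is available at a similar cost. We consider every diagnostic that is invariant to permuting and uniformly replicating tokens, and is continuous in bounded logits uniformly in the context length. The keys are worst-case, arbitrarily many, and summarised before the query is seen.

Suppose a diagnostic is not a function of the centred log-ratio moments of order below $r$. We prove that, for $d\ge2r$, a small additive error $\varepsilon$ requires $\Omega(\min\{d^r,d/\varepsilon^2\})$ bits. As $\varepsilon\to0$ at any fixed $d\ge2$, a deterministic summary needs at least $\binom{d+r-1}{r}$ numbers, and this count is sharp. In that limit, no non-constant diagnostic is cheaper than Aitchison distance, and every diagnostic needing fewer than $\binom{d+2}{3}$ numbers is a function of Aitchison inner products. Finally, using two keys of growing norm, we show that any function of finitely many moments gives identical readings on some dispersed and some collapsed attention rows.

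## 1. Introduction

Softmax attention can fail in two opposite ways. Its probabilities can disperse over a long context (Veličković et al., 2025), or collapse onto a single token (Zhai et al., 2023). Both failures are usually tracked by reducing each attention row to one number, most often its entropy.

Hilton-Jones, Norman & Zhu (2026) propose the normalised Aitchison distance $\bar d_A(\mathbf p,\mathbf u)$ between the row $\mathbf p$ and the uniform distribution $\mathbf u$ for this purpose. They show that it equals the standard deviation of the logits, and they log it during training by rebuilding two rows of the attention matrix. Their identity allows more. If $\Sigma$ is the empirical covariance of the keys and $q$ is the scaled query, then

$$\bar d_A(\mathbf p,\mathbf u)=\|\Sigma^{1/2}q\|.\tag{1}$$

Hence, the running sums used in linear attention (Katharopoulos et al., 2020) give the distance for all $L$ causal rows in $O(Ld^2)$ operations, without revisiting any key.

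This raises two questions about how far the proposal can be improved: *1) Is there a cheaper measure, or a different one with a comparable memory cost? 2) Can any measure of this kind tell whether attention is sharp?*

Storing the key moments up to order $r$ takes $O(d^r)$ numbers and determines every function of the logit moments up to that order. The difficulty is to rule out all other methods, for measures that may have no formula, no additive structure and no derivatives. We do so for a class of **diagnostics** defined by two conditions: symmetry under permuting and replicating tokens, and continuity that is uniform in the context length. The **degree** of a diagnostic is the order of moments needed to determine it. Our lower bounds concern worst-case contexts of unrestricted length, summarised before the query arrives.

The paper makes three contributions:

- A diagnostic of degree at least $r$ needs $\Omega(\min\{d^r,d/\varepsilon^2\})$ bits, for $d\ge2r$ and small additive error $\varepsilon$. The constants depend on the diagnostic and on $r$. For single-head diagnostics of degree $r$ satisfying a Lipschitz condition, this is tight up to a logarithm.
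- In the high-precision limit, for deterministic summaries and every $d\ge2$, Aitchison distance has the least cost of any non-constant diagnostic. Anything not determined by Aitchison inner products costs at least $(d+2)/3$ times as much.
- No single-head diagnostic with finite cost in this limit can always distinguish $p_{\max}=O(1/L)$ from $p_{\max}\to1$, if key norms may grow with $L$.

### Related Work

**Compositional Views of Attention** Log-ratio geometry is due to Aitchison (1982). Lee (2026) studies centred attention logits in this geometry. Papamichalis & Ruane (2026) use it to compare heads and give an axiomatic characterisation, which we discuss in Section 4. Hayase & Karakida (2026) and Bruno et al. (2026) show that the critical temperature is governed by the logits near the maximum.

**Subspace Sketches** The closest earlier work is Li, Wang & Woodruff (2019), who ask how the memory needed to estimate $\Phi(Ax)$ from a summary of the matrix $A$ depends on $\Phi$. They prove an $\widetilde\Omega(d/\varepsilon^2)$ bound for $\ell_p$ norms with $p$ not an even integer, and for several specific entrywise losses. For even $p$, moments suffice. Their bounds concern relative error and already hold for $d=\Omega(\log(1/\varepsilon))$, so ours do not subsume them. Related bounds are known for quadratic forms (Andoni et al., 2016) and itemset frequencies (Liberty et al., 2016). These works analyse explicit functions, whereas we treat a whole class of continuous symmetric functionals. Błasiok et al. (2015) classify symmetric norms in a different model, where the vector itself is streamed.

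**Cache Compression** Haris & Onak (2025), Liberty et al. (2026) and Chen et al. (2026) prove space lower bounds for approximating the output of softmax attention. Our problem has no value vectors, and the function being approximated varies.

## 2. Diagnostics for Attention

Fix a number of heads $H$, each of dimension $d\ge2$. Token $j$ has keys $k_j=(k_j^1,\dots,k_j^H)$, and a query is $q=(q^1,\dots,q^H)$. We absorb the inverse temperature and the factor $1/\sqrt d$ into $q$. The logits of token $j$ are

$$a_j=\pi_q(k_j),\qquad \pi_q(k)=\big(\langle q^h,k^h\rangle\big)_{h=1}^H\in\mathbb R^H,$$

and the row of head $h$ is $\mathbf p^h=\mathrm{softmax}(a_1^h,\dots,a_L^h)$. Its centred log-ratio $\mathrm{clr}(\mathbf p^h)$ is the vector of logits with their mean subtracted.

**Diagnostics** A diagnostic is a real function $\Phi(\mathbf p^1,\dots,\mathbf p^H)$, defined for every $L$, with two properties.

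- **(D1)** It is unchanged if the tokens are permuted, in the same way in all heads, or if every token is repeated the same number of times.
- **(D2)** If two logit arrays with entries in $[-R,R]$ differ entrywise by at most $\delta$, their values differ by at most $\omega_R(\delta)$. Here $\omega_R$ does not depend on $L$, and $\omega_R(\delta)\to0$ as $\delta\to0$.

We call $\Phi$ *Lipschitz* if one can take $\omega_R(\delta)=C_R\delta$. It is *mean-Lipschitz* if the change in value is at most $C_R\frac1L\sum_j\|a_j-a_j'\|_\infty$.

Examples of diagnostics include $\bar d_A(\mathbf p,\mathbf u)=L^{-1/2}\|\mathrm{clr}(\mathbf p)\|$, the sharpness $\log(Lp_{\max})$, the range of the logits, and the Jensen–Shannon divergence between two heads. Entropy enters through

$$\mathrm{KL}(\mathbf p\|\mathbf u)=\frac{\frac1L\sum_j a_je^{a_j}}{\frac1L\sum_je^{a_j}}-\log\Big(\frac1L\sum_je^{a_j}\Big),$$

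which is mean-Lipschitz by this formula.

**Degree** The degree $\deg\Phi$ is the least $r$ such that $\Phi$ is a function, the same for all $L$, of the moments

$$\frac1L\sum_{j=1}^L\prod_{h=1}^H\mathrm{clr}(\mathbf p^h)_j^{\alpha_h},\qquad|\alpha|\le r.$$

It is infinite if no such $r$ exists. Raw logit moments give the same definition, since they determine the centred moments and the clr vectors are themselves logits for the same rows.

The first clr moments vanish, so every non-constant diagnostic has degree at least two. The second moments are the normalised **Aitchison inner products** $\frac1L\langle\mathrm{clr}(\mathbf p^h),\mathrm{clr}(\mathbf p^{h'})\rangle$.

**Key Summaries** An encoder maps a context of any length to a bit string of fixed length. A decoder receives this string and a query, and estimates $\Phi$. They may share randomness, and their computation is unrestricted.

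A context and a query are *$R$-bounded* if all key entries, query entries and logits lie in $[-R,R]$. Let $M(d,\varepsilon,R)$ be the least number of bits that gives additive error at most $\varepsilon$, with probability at least $2/3$, on each $R$-bounded pair. Let $M_0\ge M$ be the corresponding cost for deterministic summaries.

## 3. Analysis of Memory Cost

We first bound the cost in terms of the degree, jointly in the dimension and the accuracy.

**Proposition 3.1.** *(**Memory Lower Bound**) Let $r\ge2$, and let $\Phi$ be a diagnostic with $\deg\Phi\ge r$. There are $c,R>0$, depending only on $\Phi$ and $r$, such that for all $d\ge2r$ and $0<\varepsilon\le c$,*

$$M(d,\varepsilon,R)\ge c\min\{d^r,\ d/\varepsilon^2\}.$$

*Proof Sketch:* We regard $\Phi$ as a functional of the distribution of the logits. If the moments of order below $r$ do not determine it, it must respond to one of two local changes: adding an $r$-th derivative to a positive density, or moving an edge of the support. In either case, we construct keys for which many queries see this change, each with an independently chosen amplitude. The summary must record these amplitudes. The proof is in Appendices A.1–A.4.

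The hard instances have keys of norm $O(\sqrt d)$ and scaled queries of norm $O(1)$. These are the scales of the Gaussian model of Hilton-Jones et al. (2026) at constant temperature.

**Proposition 3.2.** *(**Moments and Sampling**) Let $\Phi$ be a diagnostic, $d\ge2$ and $0<\varepsilon\le1/2$. The following hold with $C$ depending only on $\Phi$ and $R$.*

1. *If $\Phi$ is Lipschitz and has finite degree $r$, then $M_0\le Cd^r\log(d/\varepsilon)$.*
2. *If $H=1$ and $\Phi$ is mean-Lipschitz, then $M\le Cd\,\varepsilon^{-2}\log(d/\varepsilon)$.*

These bounds come from storing moments and from sampling tokens, respectively, and are proved in Appendix A.6.

**Corollary 3.3.** *(**Cost of a Single-Head Diagnostic**) Let $\Phi$ be a non-constant, mean-Lipschitz diagnostic with $H=1$, and fix $\gamma>0$. Fix $R$ sufficiently large. For all sufficiently large $d$ and sufficiently small $\varepsilon$, the cost $M$ is within a factor $O(\log(d/\varepsilon))$ of*

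$$\begin{cases}\min\{d^r,\ d/\varepsilon^2\}&\text{if }\deg\Phi=r<\infty,\\ d/\varepsilon^2&\text{if }\deg\Phi=\infty\text{ and }\varepsilon\ge d^{-\gamma}.\end{cases}$$

The second case uses Proposition 3.1 with any $r\ge2\gamma+1$. In this range, the better of the two elementary methods is therefore always nearly optimal. Section 5 shows that KL divergence belongs to the second case.

## 4. High-Precision View of Memory

To count stored numbers exactly, we fix $d$ and let the accuracy improve. Define the **word cost**

$$w_d(\Phi)=\sup_R\ \liminf_{\varepsilon\to0}\frac{M_0(d,\varepsilon,R)}{\log_2(1/\varepsilon)}.$$

**Proposition 4.1.** *(**Sharp Word Cost**) Let $d,r\ge2$. Every diagnostic with $\deg\Phi\ge r$ satisfies*

$$w_d(\Phi)\ge\binom{d+r-1}{r}.$$

*In particular, infinite degree implies $w_d(\Phi)=\infty$. Equality holds for the $r$-th clr moment of a single head and, with $r=2$, for $\bar d_A(\mathbf p,\mathbf u)$.*

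*Proof Sketch:* We perturb the key density so that the amplitude seen by a query is a freely chosen small polynomial in that query. A continuous diagnostic may respond only on a Cantor set of amplitudes, and this set may move with the query. A geometric argument shows that one small polynomial passes through these sets at sufficiently many queries. The proof is in Appendix A.5, using Appendices A.1–A.3.

**Corollary 4.2.** *(**Memory Characterises Aitchison Geometry**) Let $d\ge2$, and let $\Phi$ be a diagnostic.*

1. *If $\Phi$ is non-constant, then $w_d(\Phi)\ge\binom{d+1}{2}$.*
2. *If $w_d(\Phi)<\binom{d+2}{3}$, then $\Phi$ is a function of the normalised Aitchison inner products.*
3. *Suppose further that $\Phi$ scales linearly with a common inverse temperature. If $H=1$, it is a multiple of $\bar d_A(\mathbf p,\mathbf u)$. If $H=2$ and it is invariant to adding the same bias vector to both heads' logits, it is a multiple of $\bar d_A(\mathbf p^1,\mathbf p^2)$.*

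*Proof.* Parts 1 and 2 are Proposition 4.1 with $r=2$ and $r=3$. For $H=1$, part 2 gives $\Phi=g(\bar d_A)$, and $g(Tx)=Tg(x)$ for all $T>0$ forces $g(x)=g(1)x$. For $H=2$, subtract the second head's logits from both heads and apply the same argument. ∎

For $d=128$, Aitchison distance to uniform costs 8,256 words. Any single-head diagnostic that is not a function of it costs at least 357,760.

**Comparison with Axiomatic Characterisations** Papamichalis & Ruane (2026, Theorem 2) characterise Aitchison distance at fixed length by five axioms: it is a metric, is invariant to shared biases, is homogeneous in the inverse temperature, obeys the parallelogram law, and is permutation invariant. They note that the $\ell_1$ norm of the clr satisfies all but the parallelogram law. Corollary 4.2 shows that, under (D1) and (D2), a memory bound can replace both that law and the metric axiom.

## 5. Limits of Aitchison Distance as a Measure

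Hilton-Jones et al. (2026) observe that Aitchison distance and KL divergence can disagree on trained models. One might hope to combine the strengths of both by adding higher moments. The following construction shows what any such measure misses.

**Proposition 5.1.** *(**Undetected Collapse**) Let $H=1$, and fix $d,r\ge2$. There are contexts $K_n,K_n'$ of equal length $L_n\to\infty$ such that:*

1. *Every diagnostic of degree at most $r$ agrees on $K_n$ and $K_n'$, for every query and temperature.*
2. *For each fixed query with non-zero first coordinate, $p_{\max}=O(1/L_n)$ on $K_n$, while $p_{\max}\to1$ on $K_n'$.*

*All key entries lie in $[-1,1]$, except for two keys of $K_n'$ with norm $O(L_n^{1/(2r)})$.*

The proof is in Appendix A.6. A Gaussian query satisfies the condition in part 2 almost surely.

Both $\mathrm{KL}(\mathbf p\|\mathbf u)$ and $\log(Lp_{\max})$ stay bounded on $K_n$ and diverge on $K_n'$. Since $r$ is arbitrary, they have infinite degree and infinite word cost. Conversely, Proposition 4.1 shows that every single-head diagnostic of finite word cost has finite degree, and so fails on such a pair.

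## 6. Discussion and Conclusion

Among diagnostics satisfying (D1) and (D2), Aitchison distance cannot be improved in word cost. Obtaining anything beyond Aitchison inner products costs a further factor of order $d$, and no finite word cost suffices to detect collapse on all contexts.

These bounds concern monitors that cannot revisit the keys. They do not prevent computing entropy from a retained cache. The constants in Proposition 3.1 are not explicit for general diagnostics, and the bound exceeds order $d^2$ only when $\varepsilon\ll d^{-1/2}$. The cost on the keys of trained models, which may be far from worst-case, remains open.

## A. Theoretical Derivations

Section A.1 extends diagnostics to distributions and gives the counting argument. Section A.2 shows that high degree has one of two local causes. Section A.3 proves both lower bounds for one cause, and Sections A.4 and A.5 treat the other. Section A.6 contains the upper bounds and the collapse construction.

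A *box* is a product of non-degenerate compact intervals. We identify densities with measures and write $\pi\mu$ for the image of $\mu$ under $\pi$.

A point is *active* for a function on an interval if the function is constant on no neighbourhood of that point. A continuous non-constant function has uncountably many active points, since it takes only countably many values elsewhere.

### A.1. Diagnostics as Functionals

For measures of equal mass, let $W_\infty$ be the least $\delta$ for which some coupling moves no mass further than $\delta$ in the supremum norm. The distance between two sums is at most the largest distance between corresponding summands.

**Lemma A.1.** *Let $\lambda$ have compact connected support $S$. Suppose $\lambda_n\to\lambda$ weakly, with equal masses, and the support of $\lambda_n$ lies within distance $o(1)$ of $S$. Then $W_\infty(\lambda_n,\lambda)\to0$.*

*Proof.* Normalise the mass to one and fix $\delta>0$. Write $E^\delta$ for the closed $\delta$-neighbourhood of $E$. By compactness, every open $\delta$-ball centred in $S$ has $\lambda$-mass at least some $c>0$. For large $n$, the support of $\lambda_n$ lies in $S^\delta$, and convergence in the Prokhorov metric gives $\lambda_n(E)\le\lambda(E^\delta)+c$ for all closed $E$.

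If $\lambda_n(E)>0$, then $S$ meets $E^\delta$. By connectedness, either $S\subset E^{3\delta}$ or some point of $S$ is at distance exactly $2\delta$ from $E$. The open $\delta$-ball around such a point lies in $E^{3\delta}\setminus E^\delta$. In both cases, $\lambda_n(E)\le\lambda(E^{3\delta})$. By Strassen (1965), this inequality for all closed $E$ implies $W_\infty(\lambda_n,\lambda)\le3\delta$. ∎

By (D1), $\Phi=F(\rho)$ depends only on the empirical measure $\rho=\frac1L\sum_j\delta_{a_j}$. Two empirical measures can be replicated to a common length, and Birkhoff's theorem then finds a matching in the support of any coupling. Hence, (D2) makes $F$ uniformly $W_\infty$-continuous on each bounded region. It extends, with this property, to the $W_\infty$-closure of the empirical measures.

Call a measure *admissible* if it is a finite, possibly empty, sum of measures with rational mass and compact connected support. Applying Lemma A.1 to each summand shows that $F$ is defined on all admissible probability measures.

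Fix queries $q_1,\dots,q_N$ and a bound $R$. A *test distribution* is a probability measure $\mu$ on keys with two properties:

- Its support is $R$-bounded with each query.
- It is a finite sum of pieces of rational mass, each of whose images under every $\pi_{q_i}$ has connected support.

Its *answer vector* is $(F(\pi_{q_i}\mu))_{i=1}^N$.

**Lemma A.2.** *Suppose the closure of the set of answer vectors contains an axis-parallel cube of side $\ell$ in $\mathbb R^N$. Then $M_0\ge N\log_2(\ell/(2\varepsilon))$. If $\ell\ge3\varepsilon$, then also $M\ge N/13$.*

*Proof.* Approximate each piece weakly by equally weighted atoms in its support, preserving its mass. By Lemma A.1, every answer vector is a limit of answer vectors of finite $R$-bounded contexts.

For a deterministic summary, these vectors lie in a union of $2^{M_0}$ closed cubes of side $2\varepsilon$. Comparing volumes gives the first bound.

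For the second, choose a context whose answers are within $\varepsilon/4$ of each vertex of the cube. For a uniformly random vertex, the summary reveals each of its $N$ independent bits with probability at least $2/3$. Fano's inequality and the chain rule give $M\ge N(1-h_2(1/3))\ge N/13$, where $h_2$ is the binary entropy. This is the standard indexing argument. ∎

### A.2. Local Witnesses of High Degree

An **interior witness of order $r$** consists of:

- an admissible measure $\beta$ and a box $J\subset\mathbb R^H$;
- a density $f$, continuous and strictly positive on $J$ and zero elsewhere, with $\beta+f$ a probability measure;
- a function $\psi\in C_c^\infty(\operatorname{int}J)$ and a multi-index with $|\alpha|=r$, such that $0$ is active for $s\mapsto F(\beta+f+s\,\partial^\alpha\psi)$.

An **edge witness** consists of:

- numbers $s_0<s_1$ and a box $J'\subset\mathbb R^{H-1}$, which is omitted if $H=1$;
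- an admissible $\beta$ and a uniform measure $\lambda$ on a box inside $[s_0,s_1]\times J'$, with $\beta+\lambda$ a probability measure;
- a continuous non-constant function $G$ on $(s_1,\infty)$ such that, whenever $\tau$ has the mass of $\lambda$ and support $[s_0,s]\times J'$ with $s>s_1$,

$$\lim_{\eta\downarrow0}F\big(\beta+(1-\eta)\lambda+\eta\tau\big)=G(s).\tag{2}$$

For an edge witness, we allow the heads to be relabelled and the first head's logits to be negated. Neither operation changes the memory costs.

**Lemma A.3.** *If $\deg\Phi\ge r\ge2$, there is an interior witness of order $r$ or an edge witness.*

*Proof.* Suppose there is neither. Write $\lambda\equiv\lambda'$ when all moments of orders $0,\dots,r-1$ agree. We show that $\rho\equiv\rho'$ implies $F(\rho)=F(\rho')$ for empirical measures, contradicting $\deg\Phi\ge r$. Throughout, $\beta$ is admissible and the arguments of $F$ have total mass one.

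**Step 1: Equal Supports** We claim that $F(\beta+\lambda)=F(\beta+\lambda')$ if $\lambda\equiv\lambda'$ and both have the same box as their support.

First let $f\equiv f'$ be continuous, strictly positive densities on a box $J$, with $f'-f\in C_c^\infty(\operatorname{int}J)$. Then

$$f'-f=\sum_{|\alpha|=r}\partial^\alpha\psi_\alpha,\qquad\psi_\alpha\in C_c^\infty(\operatorname{int}J).$$

To see this, start from the trivial representation of order zero. Given one of order $t<r$, integrating against $x^\alpha$ with $|\alpha|=t$ shows that $\int\psi_\alpha=0$. A smooth compactly supported function with zero integral on an open box is the divergence of a smooth compactly supported field there (Bott & Tu, 1982, §4). This raises the order by one.

Consider $F(\beta+f+\sum_\alpha s_\alpha\partial^\alpha\psi_\alpha)$ on the open convex set of parameters for which the density is strictly positive on $J$. As there is no interior witness, this function is constant on every axis-parallel segment in the set. It is therefore constant, and $F(\beta+f)=F(\beta+f')$.

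For general $\lambda,\lambda'$, let $\zeta_\delta$ be a smooth probability density supported in $[-\delta,\delta]^H$. Let $U_\delta$ be uniform on the $2\delta$-enlargement of the box, with the mass of $\lambda$. The preceding argument applies to $(1-\delta)\lambda*\zeta_\delta+\delta U_\delta$ and its counterpart for $\lambda'$. Letting $\delta\to0$ and using Lemma A.1 proves the claim.

**Step 2: Enlarging the Support** Let $\lambda$ be uniform on a box $I$. Take a box $J\supset I$ and a measure $\tau$ with support $J$ and the mass of $\lambda$. The Gram matrix of the monomials in $L^2(\lambda)$ is invertible, so some polynomial $g$ satisfies $g\lambda\equiv\tau$. For small $\eta>0$, the measure

$$\lambda_\eta=(1-\eta g)\lambda+\eta\tau$$

is non-negative, has support $J$, and satisfies $\lambda_\eta\equiv\lambda$. By Step 1, $F(\beta+\lambda_\eta)$ is a number $G(J)$ independent of $\eta$ and $\tau$. Moreover, $G(I)=F(\beta+\lambda)$.

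Lemma A.1, applied after division by $1-\eta$, gives $W_\infty((1-\eta g)\lambda,(1-\eta)\lambda)\to0$. Hence,

$$G(J)=\lim_{\eta\downarrow0}F\big(\beta+(1-\eta)\lambda+\eta\tau\big).$$

Taking $\tau$ uniform shows that $G$ is continuous in the endpoints of $J$. If $G$ were non-constant, it would be non-constant in one endpoint with the others fixed, which would give an edge witness. Therefore, $F(\beta+\lambda_\eta)=F(\beta+\lambda)$.

**Step 3: Empirical Measures** Let $\rho\equiv\rho'$ be empirical. Convolve both with the uniform distribution on $[-\delta,\delta]^H$, giving admissible measures $\rho_\delta\equiv\rho'_\delta$. Let $J$ be a box containing both supports.

Apply Step 2 to one smoothed atom of each measure. This makes both supports equal to $J$, without changing $F$ or the moments of order below $r$. Step 1 with $\beta=0$ then gives $F(\rho_\delta)=F(\rho_\delta')$. Now let $\delta\to0$. ∎

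### A.3. Lower Bounds from an Edge Witness

Define $\iota(x)=(x_1e_1,\dots,x_He_1)$, which places a logit vector on the first key coordinate of each head. Every query in our lower bounds has first coordinate one in every head, so $\pi_q(\iota(x))=x$.

We move the extreme points of a support independently, as in lower bounds on the metric entropy of convex sets (Dudley, 1974). Take queries $q_1,\dots,q_N$ with $q_j^h=e_1$ for $h\ge2$. Suppose $b_1,\dots,b_N\in\mathbb R^d$ satisfy

$$\min_i\langle q_j^1,b_i\rangle\ge s_0,\qquad\max_i\langle q_j^1,b_i\rangle>s_1\qquad\text{for every }j.$$

Let $X$ be the union of the segments from $s_0e_1$ to the $b_i$. Choose $\nu$ with the mass of $\lambda$ and support

$$\{(b,x_2e_1,\dots,x_He_1):b\in X,\ (x_2,\dots,x_H)\in J'\}.$$

Then $\iota\beta+\big((1-\eta)\iota\lambda+\eta\nu\big)$ is a test distribution. By Equation 2, its answer vector tends, as $\eta\to0$, to

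$$\Big(G\big(\max_i\langle q_j^1,b_i\rangle\big)\Big)_{j=1}^N.\tag{3}$$

**Finite Accuracy** Choose a compact interval $E\subset(s_1,\infty)$, of length $\gamma\le(s_1-s_0)/r$, on which $G$ is non-constant. For each $r$-subset $S$ of $\{1,\dots,d-1\}$, choose any $u_S\in E$ and set

$$q_S^1=(1,\mathbf 1_S),\qquad b_S=(u_S-r\gamma,\ \gamma\mathbf 1_S).$$

Then $\langle q_{S'}^1,b_S\rangle=u_S-\gamma|S\setminus S'|$ lies in $[s_0,u_{S'}]$, and equals $u_{S'}$ when $S=S'$. The vectors in Equation 3 therefore fill $G(E)^N$, where $N=\binom{d-1}{r}$. Neither the side of this cube nor the bound $R$ depends on $d$. Lemma A.2 gives $M\ge\binom{d-1}{r}/13$ for small $\varepsilon$, which proves Proposition 3.1 in this case.

**High Precision** For any $N$, choose distinct active points $c_1,\dots,c_N$ of $G$ in an interval shorter than $s_1-s_0$. Put $t_i=\sqrt{c_i-s_1}$ and, padding with zeros,

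$$q_j^1=(1,t_j),\qquad b_i=(s_1-t_i^2+u_i,\ 2t_i).$$

Then $\langle q_j^1,b_i\rangle=c_j-(t_i-t_j)^2+u_i$, and $(t_i-t_j)^2\le|c_i-c_j|<s_1-s_0$. For all sufficiently small $u\in\mathbb R^N$, the conditions above hold and the maximum is attained at $i=j$.

Equation 3 becomes $(G(c_j+u_j))_j$, which fills a box because each $c_j$ is active. Lemma A.2 gives $w_d\ge N$. As $N$ is arbitrary, $w_d=\infty$.

### A.4. Proof of Proposition 3.1

By Lemma A.3 and Section A.3, we may assume an interior witness $(\beta,J,f,\psi,\alpha)$ of order $r$. Hard instances on the Boolean cube are also used by Li et al. (2019) and Liberty et al. (2016). Here we need to control the entire distribution seen by each query.

**Finite Differences** List heads $h_1,\dots,h_r$ so that head $h$ appears $\alpha_h$ times. For $t>0$ and uniform signs $\xi\in\{\pm1\}^r$, put $v(\xi)=t\sum_l\xi_le_{h_l}\in\mathbb R^H$. Define the commuting convolution operators

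$$Ag(x)=\mathbb E\,g(x-v(\xi)),\qquad\Delta g(x)=(-t)^{-r}\,\mathbb E\big[\xi_1\cdots\xi_r\,g(x-v(\xi))\big].$$

The operator $\Delta$ is a product of central difference quotients. Thus, $\Delta\psi$ is an average of translates of $\partial^\alpha\psi$, and converges to it uniformly as $t\to0$.

Let $f_*=\min_Jf$, and fix $\sigma>0$ with $\sigma\|\partial^\alpha\psi\|_\infty\le f_*/2$. For small $t$, both $A\psi$ and $\Delta\psi$ are supported in $J$. For $|s|\le\sigma$, the density $f_s=f+s\Delta\psi$ is then at least $f_*/2$ on $J$. The support of $Af_s$ is $\bigcup_\xi(J+v(\xi))$, which is independent of $s$ and connected for small $t$. By Lemma A.1, the function

$$\varphi(s)=F(\beta+Af_s)$$

is continuous, and converges pointwise to $F(\beta+f+s\partial^\alpha\psi)$ as $t\to0$.

Fix a small $t$ for which $\varphi$ has oscillation $\kappa>0$ on $[-\sigma,\sigma]$, and put $\tilde\psi=(-t)^{-r}A\psi$. None of these choices depends on $d$ or $\varepsilon$.

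**Prescribing Fourier Coefficients** Let $m=\lfloor(d-1)/2\rfloor$. Take a family $\mathcal S$ of $n$ subsets of $\{1,\dots,m\}$, each of size $r-1$, and write $y_S=\prod_{j\in S}y_j$.

A polynomial $P$ of degree at most $r-1$ on the uniform cube $\{\pm1\}^m$ satisfies $\|P\|_2\le e^{r-1}\|P\|_1$ (O'Donnell, 2014, Theorem 9.22). For $u\in\mathbb R^{\mathcal S}$, such polynomials therefore satisfy

$$\Big|\sum_{S\in\mathcal S}u_S\widehat P(S)\Big|\le e^{r-1}\|u\|_2\,\|P\|_1.$$

The Hahn–Banach theorem represents this functional by a bounded function $g_u$. Its Fourier coefficients equal $u_S$ on $\mathcal S$ and vanish on sets of size below $r-1$. Hence,

$$\|g_u\|_\infty\le e^{r-1}\|u\|_2,\qquad\mathbb E\big[g_u(y)\mid(y_j)_{j\in S}\big]=u_S\,y_S\quad(S\in\mathcal S).\tag{4}$$

**Key Distribution** Choose $C_1\ge1$ with $e^{r-1}(2\sigma/C_1)\|\tilde\psi\|_\infty\le f_*/4$. Divide $[-\sigma,\sigma]$ into $\lceil C_1\sqrt n\rceil$ equal intervals. One of them, $[s,s+\delta]$, has an image under $\varphi$ of length at least $c_2/\sqrt n$, where $c_2=\kappa/(2C_1)$.

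For any $u_1,\dots,u_m\in[0,\delta]^{\mathcal S}$, consider the following density on $(x,y,z)\in J\times\{\pm1\}^m\times\{\pm1\}^m$, relative to Lebesgue measure and uniform signs:

$$f_s(x)\prod_{i=1}^m\left(1+z_i\,g_{u_i}(y)\,\frac{\tilde\psi(x)}{f_s(x)}\right).\tag{5}$$

Since $\|u_i\|_2\le2\sigma/C_1$, every factor in the product is at least $1/2$. Averaging over $z$ shows that the total mass is $\int f_s=\int f$. Map $(x,y,z)$ to the keys $k^h=(x_h,y,z)$, padded with a zero if necessary, and add $\iota\beta$ to obtain a probability measure.

**Queries** Fix $i\le m$ and $S\in\mathcal S$. Let $\xi_1,\dots,\xi_r$ denote the coordinates $(y_j)_{j\in S}$ followed by $z_i$. Choose the query whose logits are $x+v(\xi)$. Its entries lie in $\{0,1,t\}$.

Averaging Equation 5 over the other coordinates of $z$ removes all factors in the product except the $i$-th. By Equation 4, the marginal density of $(x,\xi)$ is then

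$$f_s(x)+u_{i,S}\,\xi_1\cdots\xi_r\,\tilde\psi(x).$$

The density of $x+v(\xi)$ is therefore $Af_s+u_{i,S}\Delta A\psi=Af_{s+u_{i,S}}$. We thus have a test distribution, with $R$ independent of $d$, whose answer to this query is exactly $\varphi(s+u_{i,S})$.

The $mn$ amplitudes can be chosen independently, so the answer vectors contain a cube of side $c_2/\sqrt n$ in dimension $mn$. For $\varepsilon\le c_2/3$, take

$$n=\min\left\{\binom m{r-1},\ \left\lfloor\Big(\frac{c_2}{3\varepsilon}\Big)^2\right\rfloor\right\}.$$

Lemma A.2 gives $M\ge mn/13$. Since $d\ge2r$ implies $m\ge\max\{r-1,d/4\}$, this is at least $c\min\{d^r,d/\varepsilon^2\}$. ∎

### A.5. Proof of Proposition 4.1

We first prove an interpolation lemma. Its treatment of cones follows the classical theory of contingents (Saks, 1937, Chapter IX).

**Lemma A.4.** *Let $V$ be an $N$-dimensional space of polynomials on $\mathbb R^D$, $D\ge1$, that contains the constants and is closed under partial differentiation. Let $Z\subset\mathbb R^D\times\mathbb R$ have uncountable section $\{s:(\theta,s)\in Z\}$ for every $\theta$ in some open ball. Let $\mathcal O\subset V$ be open and contain the constant $s$ whenever $(\theta,s)\in Z$.*

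*Then there are $P\in\mathcal O$ and $\theta_1,\dots,\theta_N$ such that every $(\theta_i,P(\theta_i))$ lies in $Z$, and evaluation at these points is an isomorphism $V\to\mathbb R^N$.*

*Proof.* Call a set *thin* if it is covered by countably many Lipschitz images of $\mathbb R^D$. By the area formula (Federer, 1969, 3.2.3), almost every point has a countable preimage under a Lipschitz map $\mathbb R^D\to\mathbb R^D$. A thin set therefore has countable sections for almost every $\theta$, so $Z$ is not thin.

Consider the open cones

$$C=\{x\in\mathbb R^{D+1}:0<\|x\|<\eta,\ \|x/\|x\|-v\|<\eta\},$$

where $\eta\in(0,1)$ is rational and $v$ ranges over a countable dense set of unit vectors. Any set with no difference in $C$ is thin. Indeed, on each piece of diameter below $\eta$, orthogonal projection onto $v^\perp$ has a Lipschitz inverse, which extends to all of $v^\perp$.

Let $E_C$ consist of those $z\in Z$ for which $Z\cap(z+C)$ is thin, and let $U=\bigcup_{z\in E_C}(z+C)$. Countably many of these open sets cover $U$, so $Z\cap U$ is thin. The set $E_C\setminus U$ has no difference in $C$. Hence, $E_C$ is thin.

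It follows that $Z^*=Z\setminus\bigcup_CE_C$ is non-empty. For $z\in Z^*$ and each cone $C$, the set $Z\cap(z+C)$ is not thin, and so meets $Z^*$. Thus, every point of $Z^*$ can be approached within $Z^*$ from every limiting direction.

Start with $(\theta_1,s)\in Z^*$ and the constant polynomial $P=s$. Suppose $P\in\mathcal O$ passes through $Z^*$ at $\theta_1,\dots,\theta_k$, where $k<N$ and the evaluations are linearly independent. Choose a non-zero $Q\in V$ of least degree vanishing at these points. It is non-constant, so it has a non-zero partial derivative $\partial_eQ\in V$. By minimality, $\partial_eQ(\theta_i)\ne0$ for some $i$.

Approach $(\theta_i,P(\theta_i))$ within $Z^*$ from the direction $(e,\partial_eP(\theta_i))$. This gives points $(\theta',s')\in Z^*$ and numbers $t\downarrow0$ with

$$\theta'=\theta_i+te+o(t),\qquad s'-P(\theta')=o(t),\qquad Q(\theta')=t\,\partial_eQ(\theta_i)+o(t).$$

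The polynomial

$$P+\frac{s'-P(\theta')}{Q(\theta')}\,Q$$

therefore tends to $P$ and eventually lies in $\mathcal O$. It passes through $(\theta',s')$ and all the earlier points. The new evaluation is independent of the others because $Q(\theta')\ne0$. Induction completes the proof. ∎

**Polynomial Amplitudes** By Lemma A.3 and Section A.3, we may again assume an interior witness of order $r$. We use the differential operators that produce objects invisible from prescribed directions in tomography (Smith et al., 1977).

Write $k^h=(x_h,y^h)$ and $q^h=(1,\theta^h)$, so that $y,\theta\in\mathbb R^D$ with $D=H(d-1)$. Let $\pi_\theta$ be the corresponding logit map. Let $V$ consist of the polynomials with degree at most $\alpha_h$ in $\theta^h$ for each $h$. Setting $\theta^1=\dots=\theta^H$ maps $V$ onto the polynomials of degree at most $r$ in $d-1$ variables, so

$$\dim V\ge\binom{d+r-1}{r}.$$

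For a monomial $P=\prod_h(\theta^h)^{\gamma^h}$, define

$$\mathcal D_P=\prod_h\partial_{x_h}^{\alpha_h-|\gamma^h|}\,\partial_{y^h}^{\gamma^h},$$

and extend linearly to $V$. Each operator is homogeneous of order $r$. For smooth $g$, the chain rule gives $\mathcal D_P(g\circ\pi_\theta)=P(\theta)\,(\partial^\alpha g)\circ\pi_\theta$.

Let $Y=[0,1]^D$ and $\Psi(x,y)=\psi(x)\chi(y)$, where $\chi\in C_c^\infty(\operatorname{int}Y)$ has integral one. Integration by parts gives the identity of signed measures

$$\pi_\theta(\mathcal D_P\Psi)=P(\theta)\,\pi_\theta(\mathcal D_1\Psi).\tag{6}$$

Let $\mathcal O$ be the open set of $P\in V$ for which $f(x)+\mathcal D_P\Psi(x,y)>0$ on $J\times Y$. For $P\in\mathcal O$, define the probability measure

$$\mu_P=\iota\beta+f(x)\mathbf 1_Y(y)+\mathcal D_P\Psi.$$

Choose $\sigma>0$ so that $\mathcal O$ contains the constants in $(-\sigma,\sigma)$, and put $\varphi(\theta,s)=F(\pi_\theta\mu_s)$. By Equation 6,

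$$F(\pi_\theta\mu_P)=\varphi(\theta,P(\theta))\qquad\text{whenever }|P(\theta)|<\sigma.\tag{7}$$

**Choosing the Queries** The function $\varphi$ is continuous in $s$ by Lemma A.1. It is continuous in $\theta$ because the keys are bounded. Moreover, $\varphi(0,s)=F(\beta+f+s\partial^\alpha\psi)$ is non-constant. Hence, $\varphi(\theta,\cdot)$ is non-constant for all $\theta$ in a small ball around zero.

Let $Z$ consist of the pairs $(\theta,s)$ with $\theta$ in this ball and $s\in(-\sigma,\sigma)$ active for $\varphi(\theta,\cdot)$. Lemma A.4 gives $P$ and $\theta_1,\dots,\theta_N$, with $N=\dim V$.

As $P'$ varies near $P$, the values $(P'(\theta_i))_i$ fill a neighbourhood of $(P(\theta_i))_i$. The measures $\mu_{P'}$ are test distributions with a common bound $R$. Since each $P(\theta_i)$ is active, Equation 7 shows that their answer vectors contain a box. Lemma A.2 gives $w_d\ge\dim V$.

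**Equality** The $r$-th clr moment of one head is a homogeneous polynomial of degree $r$ in $q$. Rounding its $\binom{d+r-1}{r}$ bounded coefficients gives the matching upper bound.

Its degree is exactly $r$. Indeed, place weights $2^{1-r}\binom rj$ on the even integers $j\in[0,r]$, or on the odd ones. These two empirical measures agree in all moments of order below $r$ and differ at order $r$.

For $\bar d_A(\mathbf p,\mathbf u)$, round the $\binom{d+1}{2}$ independent entries of the symmetric matrix $\Sigma^{1/2}$ and use Equation 1. ∎

### A.6. Proofs of Propositions 3.2 and 5.1

**Lemma A.5.** *For all $D,r\ge1$, there are a finite list $\mathcal B$ of points in $(-1,1)^D$ and $\eta_0>0$ with the following property. Any changes of size at most $\eta_0$ to its moments of orders $1,\dots,r$ are realised by another list of the same length in $(-1,1)^D$.*

*Proof.* Consider the finite-dimensional space of polynomials of degree at most $r$ with zero constant term. No non-zero member has a gradient vanishing throughout the cube. We can therefore choose a finite list at which no non-zero member has all its gradients zero. The map from lists to moments has surjective derivative at this list, so its image contains a neighbourhood of the list's moments. ∎

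**Storing Moments** We prove Proposition 3.2(1). We may assume $R\ge1$ and $r\ge2$. Let $\rho,\rho'$ be empirical measures on $[-R,R]^H$ whose moments of order at most $r$ differ by at most $\eta$. For $\delta\le1$, replace each atom $a$ by the cluster $a+\delta\mathcal B$, giving $\rho_\delta,\rho_\delta'$.

We adjust each cluster of $\rho_\delta$ so that its average of every polynomial $P$ of degree at most $r$ changes by $\int P\,d(\rho_\delta'-\rho_\delta)$. For the local monomials $P(x)=((x-a)/\delta)^\alpha$, this change has size at most $C\eta\delta^{-r}$. Lemma A.5 permits the adjustment when $\eta\le c\delta^r$.

The adjusted measure has the same moments up to order $r$ as $\rho'_\delta$, and lies within $W_\infty$-distance $\delta$ of $\rho$. Therefore,

$$|F(\rho)-F(\rho')|\le2\omega_{R+1}(\delta).$$

For Lipschitz $\Phi$, this is at most $\varepsilon$ when $\delta$ is a small multiple of $\varepsilon$. Take $\eta=c\delta^r$, and store the $O(d^r)$ joint key moments of order at most $r$ to accuracy $\eta/(2(Rd)^r)$. This takes $O(d^r\log(d/\varepsilon))$ bits.

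For any bounded query, two contexts with the same summary have logit moments within $\eta$. The decoder returns the value of any context that has the given summary and is $R$-bounded with the query.

**Sampling Tokens** For Proposition 3.2(2), sample $n$ keys independently and uniformly. For a fixed query, let $\rho_n$ be the empirical measure of the sampled logits. The distance $W_1(\rho_n,\rho)$ is the integral of the absolute difference of the distribution functions. At each point this difference has expectation at most $1/(2\sqrt n)$, so $\mathbb EW_1(\rho_n,\rho)\le R/\sqrt n$.

Replicating to a common length and sorting shows that a mean-Lipschitz $F$ is Lipschitz in $W_1$. By Markov's inequality, $n=O(\varepsilon^{-2})$ gives error at most $\varepsilon/2$ with probability at least $2/3$. Rounding each key entry to accuracy $c\varepsilon/d$ adds at most $\varepsilon/2$. The total cost is $O(d\varepsilon^{-2}\log(d/\varepsilon))$ bits. ∎

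**Undetected Collapse** For Proposition 5.1, take $\mathcal B$ from Lemma A.5 with $D=d$. Let $K_n$ consist of $n$ copies of $\mathcal B$ and two zero keys. Let $K_n'$ consist of $n$ copies of a list $\mathcal B_n$ of the same length, together with the keys $\pm n^{1/(2r)}e_1$.

These two keys contribute at most $2\sqrt n$ to the sum of any monomial of degree $1,\dots,r$. Cancelling their contribution requires changes of $O(n^{-1/2})$ to the moments of the repeated list. For large $n$, Lemma A.5 gives $\mathcal B_n\subset(-1,1)^d$ that does so exactly. The contexts then have the same key moments up to order $r$, and hence the same logit moments for every query. This proves part 1.

For a fixed query $q$, all logits of $K_n$ lie in $[-\|q\|_1,\|q\|_1]$, so $p_{\max}\le e^{2\|q\|_1}/L_n$. In $K_n'$, one logit equals $n^{1/(2r)}|q_1|$ and all others are at most $\|q\|_1$. Since $L_n=O(n)$,

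$$1-p_{\max}\le L_n\exp\big(\|q\|_1-n^{1/(2r)}|q_1|\big)\to0$$

whenever $q_1\ne0$. This proves part 2. ∎
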